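# Sharp Stopping Tolerances for the Smoothing of $P_0$ Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabriel and Moré proved that a regular limit point of approximate minimizers of the smoothed least squares residual solves the mixed complementarity problem. We determine how accurate the minimizers must be when regularity fails. Assume that every variable has a finite bound, and that the smoothing density is even, positive, and continuous, with a mild monotonicity property in the tail. For affine problems with a given $P_0$-matrix, we show that limit points are solutions for every constant term if and only if the tolerance is small compared with a power of the tail. The exponent is an explicit combinatorial index of the matrix. For continuously differentiable mappings in $n$ variables, the sharp exponent is $1$ over the monotone class and $n$ over the $P_0$ class. The sufficiency results come from a local theorem that contains the theorem of Gabriel and Moré as the case of exponent zero.

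## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$, and let $-\infty\le l_i<u_i\le+\infty$. The mixed complementarity problem asks for $x\in[l,u]$ such that

$$
f_i(x)\ge0\ \text{ if } x_i<u_i,\qquad f_i(x)\le0\ \text{ if } x_i>l_i. \tag{1.1}
$$

The classical problem has $l\equiv0$ and $u\equiv+\infty$. The solutions of (1.1) are the zeros of $r(x)=x-\operatorname{mid}(l,u,x-f(x))$, where mid is the componentwise median.

Building on Chen and Mangasarian [3], Gabriel and Moré [13] convolved the median with a density $\rho$ at scale $\lambda$. This gives a smooth residual $r_\lambda$ and a merit function

$$
\theta_\lambda(x)=\tfrac12\|r_\lambda(x)\|^2 .
$$

They considered iterates that satisfy

$$
\|\nabla\theta_{\lambda_k}(x_k)\|\le\varepsilon_k, \tag{1.2}
$$

where $\{\lambda_k\}$ and $\{\varepsilon_k\}$ are, here and throughout, positive sequences that converge to zero. Their main result [13, Theorem 4.7] is that every *regular* limit point of $\{x_k\}$ solves (1.1). The algorithm that produces $x_k$ is arbitrary.

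Regularity requires certain principal submatrices of $f'$ to be nonsingular, and it can fail for very simple problems. If $f(x)=x^3+1$ and $[l,u]=[-2,2]$, then $\nabla\theta_\lambda(0)\to0$ as $\lambda\to0$, although the only solution is $-1$. We show that for $P_0$ problems nonsingularity can be traded for accuracy, and we find the accuracy needed. With

$$
\tau(t)=\int_{|s|\ge t}\rho(s)\,ds,
$$

the relevant condition is

$$
\lim_{k\to\infty}\frac{\varepsilon_k}{\tau(c/\lambda_k)^m}=0\qquad\text{for every } c>0. \tag{1.3}
$$

When $m=0$ the denominator is read as $1$, and (1.3) imposes no restriction.

Suppose that every variable has at least one finite bound, and that $\rho$ is *standard* in the sense of Section 2. The logistic, normal, and Chen–Harker–Kanzow–Smale (CHKS) densities are standard. We prove that (1.3) is necessary and sufficient for all limit points to be solutions, throughout each of the following classes.

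| Class of mappings | Exponent $m$ |
|---|---|
| $Ax+q$, with a fixed $P_0$-matrix $A$ and arbitrary $q$ | the index $\nu(A)$ of Definition 3.2 |
| continuously differentiable monotone mappings | $1$ |
| continuously differentiable $P_0$-functions | $n$ |

For the CHKS density, (1.3) reads $\varepsilon_k=o(\lambda_k^{2m})$. The thresholds do not change if (1.2) is replaced by, or combined with, the test

$$
\theta_{\lambda_k}(x_k)\le\theta_{\lambda_k}(x)+\varepsilon_k\qquad\text{whenever }\|x-x_k\|\le\Delta, \tag{1.4}
$$

where $\Delta>0$ is fixed.

Work after [13] has dealt with singularity in other ways. One approach is to change the merit function. For $P_0$ problems, stationary points of the Fischer–Burmeister merit function are solutions; see Facchinei and Soares [12], De Luca, Facchinei, and Kanzow [8], and the related merit function of Sun and Womersley [19] for general bounds. Another approach is to fix the algorithm. The smoothing Newton methods of Kanzow and Pieper [14] and of Qi, Sun, and Zhou [18] have limit points that solve $P_0$ problems, but the proofs depend on their particular steps and updates of $\lambda$.

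For arbitrary iterates satisfying (1.2), the gradient consistency theory of Chen [4] and of Burke, Hoheisel, and Kanzow [2] yields Clarke stationarity of limit points; see also the Jacobian consistency property of Chen, Qi, and Sun [5]. In the example above the origin is stationary, so this conclusion does not suffice. Closest in spirit to our question is the work of Kanzow and Schwartz [15], who showed that inexact solution of subproblems weakens the limits of relaxation methods for programs with complementarity constraints. We know of no earlier necessary and sufficient condition on the tolerances in (1.2).

Section 2 estimates the derivative of the smoothing function, and Section 3 contains the matrix inequalities. The convergence theorem is in Section 4. It also treats free variables and some mappings that are not $P_0$-functions. The converse results are in Section 5.

The norm $\|\cdot\|$ is Euclidean. We write $A_{\mathcal K}$ for the principal submatrix with indices in $\mathcal K$, with $\det A_\emptyset=1$, and $\mathcal K\triangle\mathcal L$ for the symmetric difference. A $P$-matrix ($P_0$-matrix) has positive (nonnegative) principal minors. The set of free variables is $\mathcal F=\{i:l_i=-\infty,\ u_i=+\infty\}$.

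## 2 Tails of Smoothing Functions

All densities in this paper satisfy $\kappa=\int|s|\rho(s)\,ds<\infty$. Following [13], set

$$
p_{\lambda,i}(\alpha)=\int\operatorname{mid}(l_i,u_i,\alpha-\lambda s)\rho(s)\,ds,\qquad
[r_\lambda(x)]_i=x_i-p_{\lambda,i}(z_i(x)),
$$

where $z(x)=x-f(x)$. We need two facts from [13, Lemma 2.3 and Theorem 3.3]:

$$
p_{\lambda,i}'(\alpha)=\int_{(\alpha-u_i)/\lambda}^{(\alpha-l_i)/\lambda}\rho(s)\,ds, \tag{2.1}
$$

$$
\|r_\lambda(x)-r(x)\|\le\kappa\sqrt n\,\lambda. \tag{2.2}
$$

If $f$ is continuously differentiable, then $\nabla\theta_\lambda(x)=r_\lambda'(x)^Tr_\lambda(x)$, where

$$
r_\lambda'(x)=I-D+Df'(x),\qquad D=\operatorname{diag}(d_i),\quad d_i=p_{\lambda,i}'(z_i(x)). \tag{2.3}
$$

Note that $d_i\in[0,1]$, and that $d_i=1$ for $i\in\mathcal F$. For the other indices we need to know how fast $d_i$ can approach $0$ or $1$.

**Definition 2.1** *A density $\rho$ is* standard *if it is even, positive, and continuous, and $s^2\rho(s)$ is nonincreasing for large $s$. It is* heavy-tailed *if it is standard and $\liminf_{t\to\infty}\tau(2t)/\tau(t)>0$.*

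The logistic and normal densities are standard. The CHKS density $\rho(s)=2(s^2+4)^{-3/2}$ is heavy-tailed, with $\tau(t)\sim2/t^2$.

**Lemma 2.2** *(i) For any density, if $\alpha$ is at distance at least $c>0$ from $l_i$ and $u_i$, then*

$$
1-p_{\lambda,i}'(\alpha)\le\tau(c/\lambda)\ \text{ if }\alpha\in(l_i,u_i),\qquad
p_{\lambda,i}'(\alpha)\le\tau(c/\lambda)\ \text{ otherwise.}
$$

*(ii) If $\rho$ is standard and $S\subset\mathbb R$ is bounded, then there are $c,\gamma>0$ such that, for all sufficiently small $\lambda$,*

$$
\gamma\tau(c/\lambda)\le p_{\lambda,i}'(\alpha)\le1-\gamma\tau(c/\lambda),\qquad\alpha\in S,\quad i\notin\mathcal F.
$$

**Proof.** In (i), the interval of integration in (2.1) contains $(-c/\lambda,c/\lambda)$ in the first case, and is disjoint from it in the second.

For (ii), choose finite numbers with $l_i\le l_i'<u_i'\le u_i$. Let $c$ bound the distance from any point of $S$ to any of these numbers and to any finite $l_i$ or $u_i$. If $i\notin\mathcal F$, the integral (2.1) omits one of the half-lines $\pm s>c/\lambda$. Since $\rho$ is even, $1-p_{\lambda,i}'(\alpha)\ge\frac12\tau(c/\lambda)$.

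For large $t$, Definition 2.1 implies that $\rho(s)\ge\rho(t)$ when $|s|\le t$, and that

$$
\tau(t)\le2t^2\rho(t)\int_t^\infty s^{-2}\,ds=2t\rho(t).
$$

Restricting (2.1) to $[(\alpha-u_i')/\lambda,(\alpha-l_i')/\lambda]$, we obtain

$$
p_{\lambda,i}'(\alpha)\ge\frac{u_i'-l_i'}{\lambda}\,\rho(c/\lambda)\ge\frac{u_i'-l_i'}{2c}\,\tau(c/\lambda).
$$

∎

## 3 The Jacobian of the Smooth Residual

In view of (2.3), we study $M=I-D+DA$ with $d_i\in[0,1]$. All these matrices are nonsingular exactly when $A$ is a $P$-matrix [13, Theorem 4.3]. In that case the maximum of $\|M^{-1}\|$ is the error bound constant of Chen and Xiang [6]; Dussault and Gilbert [9] showed that, in the $\ell_\infty$ norm, it is attained at a vertex of the cube. For a $P_0$-matrix we need the rate at which $\|M^{-1}\|$ can grow near the boundary of the cube.

For an index set $\mathcal K$, let $M^{\mathcal K}$ be the matrix $M$ with $d_i=1$ on $\mathcal K$ and $d_i=0$ elsewhere. After a symmetric permutation, it is block triangular with diagonal blocks $A_{\mathcal K}$ and $I$. Thus $M^{\mathcal K}$ has the same determinant and nullity as $A_{\mathcal K}$. Define the weights

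$$
w_{\mathcal K}=\prod_{i\in\mathcal K}d_i\prod_{i\notin\mathcal K}(1-d_i).
$$

The first identity below is a form of the classical expansion in principal minors; see [7].

**Lemma 3.1** *We have*

$$
\det M=\sum_{\mathcal K}w_{\mathcal K}\det A_{\mathcal K},\qquad
\operatorname{adj}M=\sum_{\mathcal K}w_{\mathcal K}\operatorname{adj}M^{\mathcal K}. \tag{3.1}
$$

*If $0<\delta\le d_i\le1-\delta$ for $i\in\mathcal K\triangle\mathcal L$, then*

$$
w_{\mathcal L}\ge\delta^{|\mathcal K\triangle\mathcal L|}\,w_{\mathcal K}. \tag{3.2}
$$

**Proof.** The variable $d_i$ enters only row $i$ of $M$, so every minor of $M$ is affine in each $d_i$ separately. Interpolation from the vertices of the cube gives (3.1). To pass from $w_{\mathcal K}$ to $w_{\mathcal L}$ we replace $|\mathcal K\triangle\mathcal L|$ factors, each at most $1$, with factors that are at least $\delta$. ∎

Only nonsingular submatrices contribute to the first sum in (3.1), and only submatrices of nullity at most one contribute to the second. This suggests measuring the distance between the two families.

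**Definition 3.2** *The* defect *of an index set $\mathcal K$ and the* index *of $A$ are*

$$
\operatorname{def}(\mathcal K)=\min\{|\mathcal K\triangle\mathcal L|:\det A_{\mathcal L}\ne0\},\qquad
\nu(A)=\max\{\operatorname{def}(\mathcal K):\dim\ker A_{\mathcal K}\le1\}.
$$

Since $\mathcal L=\emptyset$ is allowed, $0\le\nu(A)\le n$.

**Theorem 3.3** *If $A$ is a $P_0$-matrix, then there is a constant $C$ such that $\|M^{-1}\|\le C\delta^{-\nu(A)}$ whenever $0<\delta\le d_i\le1-\delta$ for all $i$.*

**Proof.** All terms in the expansion of $\det M$ are nonnegative, and the term for the empty set is positive. If $\operatorname{adj}M^{\mathcal K}\ne0$, then $A_{\mathcal K}$ has nullity at most one. Hence there is $\mathcal L$ with $\det A_{\mathcal L}>0$ and $|\mathcal K\triangle\mathcal L|\le\nu(A)$. By (3.2),

$$
w_{\mathcal K}\le\delta^{-\nu(A)}w_{\mathcal L}\le\delta^{-\nu(A)}\frac{\det M}{\det A_{\mathcal L}}.
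$$

Substitute this bound in the expansion of $\operatorname{adj}M$, and divide by $\det M$. ∎

The next result locates some familiar classes on this scale. Recall [7] that $A$ is column sufficient if $s_i[As]_i\le0$ for all $i$ forces $s_i[As]_i=0$ for all $i$, and row sufficient if $A^T$ is column sufficient. Positive semidefinite matrices have both properties.

**Lemma 3.4** *A $P_0$-matrix has index zero if and only if it is a $P$-matrix. A row or column sufficient matrix has index at most one. Every integer from $0$ to $n$ is the index of some $P_0$-matrix of order $n$.*

**Proof.** A $P$-matrix clearly has index zero. Any other $P_0$-matrix has a minimal singular principal submatrix, which has nullity one and positive defect.

Let $A$ be column sufficient, and let $B=A_{\mathcal K}$ have nullity one. Then $B$ is column sufficient, and $\operatorname{adj}B=vg^T$ for nonzero vectors with $Bv=0$ and $B^Tg=0$. If $\operatorname{def}(\mathcal K)>1$, the diagonal of $\operatorname{adj}B$ vanishes. Thus $g^Tv=0$, and $By=-v$ has a solution. For small $t>0$ and $s=v+ty$, the numbers

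$$
s_i[Bs]_i=-tv_i(v_i+ty_i)
$$

are nonpositive and not all zero, a contradiction. The row sufficient case follows from $\nu(A^T)=\nu(A)$.

Finally, let $A$ be the direct sum of a nilpotent Jordan block of order $m\ge1$ and an identity matrix. This is a $P_0$-matrix with $\operatorname{def}(\mathcal K)=|\mathcal K\cap\{1,\dots,m\}|$. The Jordan block has nullity one, so $\nu(A)=m$. ∎

The constant in Theorem 3.3 need not stay bounded when $A$ is perturbed. For nonlinear monotone problems we need a uniform estimate. We prove it for the matrices that satisfy, for some $\chi\ge0$,

$$
s^TAs\ge-\chi\sum_i\max\{0,s_i[As]_i\},\qquad s\in\mathbb R^n. \tag{3.3}
$$

These are the $P_*$-matrices of Kojima, Megiddo, Noma, and Yoshise [16]. The case $\chi=0$ is positive semidefiniteness.

**Theorem 3.5** *Let $A$ satisfy (3.3), and let $\beta>0$ be such that*

$$
\|As\|^2+\sum_{i\notin\mathcal F}s_i^2\ge\beta\|s\|^2,\qquad s\in\mathbb R^n. \tag{3.4}
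$$

*Let $0<\delta\le1$. If $d_i=1$ on $\mathcal F$ and $\delta\le d_i\le1-\delta$ elsewhere, then*

$$
\|M^{-1}\|\le\frac{(1+\chi)(1+\|A\|)}{\beta\delta}.
$$

**Proof.** With $y=As$ and $b=Ms$, we have $b_i=(1-d_i)s_i+d_iy_i$, and therefore

$$
(1-d_i)s_i^2+d_iy_i^2=b_i(s_i+y_i)-s_iy_i.
$$

The left side is nonnegative, so $s_iy_i\le|b_i|\,|s_i+y_i|$. Hence (3.3) gives $-s^Ty\le\chi\|b\|\,\|s+y\|$. Summing the identity over $i$ and using (3.4), we obtain

$$
\beta\delta\|s\|^2\le(1+\chi)\|b\|\,\|s+y\|\le(1+\chi)(1+\|A\|)\|Ms\|\,\|s\|.
$$

∎

## 4 Weak Regularity

Let $f$ be continuously differentiable, fix $x^*\in\mathbb R^n$, and write $a_{\mathcal K}(x)=\det[f'(x)]_{\mathcal K}$. As in [13], let $\mathcal I$, $\mathcal B$, and $\mathcal E$ be the sets of indices for which $z_i(x^*)$ lies in $(l_i,u_i)$, in $\{l_i,u_i\}$, and outside $[l_i,u_i]$, respectively. Then $\mathcal F\subset\mathcal I$. We define the *level* of an index set by

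$$
\ell(\mathcal K)=|\mathcal I\setminus\mathcal K|+|\mathcal K\cap\mathcal E|.
$$

The sets of level zero are those between $\mathcal I$ and $\mathcal I\cup\mathcal B$.

Gabriel and Moré call $x^*$ regular if $a_{\mathcal K}(x^*)\ne0$ for all such sets, and the Schur complement of $[f'(x^*)]_{\mathcal I}$ in $[f'(x^*)]_{\mathcal I\cup\mathcal B}$ is a $P_0$-matrix. The principal minors of this Schur complement are the ratios $a_{\mathcal K}(x^*)/a_{\mathcal I}(x^*)$ with $\ell(\mathcal K)=0$. Regularity therefore means that the minors of level zero are nonzero and have a common sign. We allow them to vanish.

**Definition 4.1** *The* order *of $x^*$ is*

$$
\mu(x^*)=\max_{\ell(\mathcal J)=0}\ \min\{|\mathcal J\triangle\mathcal L|:\mathcal L\supset\mathcal F,\ a_{\mathcal L}(x^*)\ne0\},
$$

*where $\min\emptyset=+\infty$. The point $x^*$ is* weakly regular *if $\mu(x^*)$ is finite and there is a sign $\sigma=\pm1$ such that, for all $\mathcal K\supset\mathcal F$,*

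$$
\begin{aligned}
&\sigma a_{\mathcal K}(x)\ge0\ \text{ for all } x \text{ near } x^* &&\text{if }\ell(\mathcal K)<\mu(x^*),\\
&\sigma a_{\mathcal K}(x^*)\ge0&&\text{if }\ell(\mathcal K)=\mu(x^*).
\end{aligned}
$$

Regular points are precisely the weakly regular points of order zero. If $\mathcal F=\emptyset$, then $\mu(x^*)\le n$, and if in addition $f'$ is everywhere a $P_0$-matrix, then every point is weakly regular. The definition covers other cases too. For $f(x)=(-x_1,x_2^3+1)$ on $[-2,2]^2$, the origin is weakly regular of order one, with $\sigma=-1$.

**Theorem 4.2** *Let $f$ be continuously differentiable, and assume one of the following.*

*(a) The point $x^*$ is regular, $\rho$ is arbitrary, and $m=0$.*

*(b) The point $x^*$ is weakly regular, $\rho$ is heavy-tailed, and $m=\mu(x^*)$.*

*(c) The matrix $f'(x)$ is a $P_0$-matrix for $x$ near $x^*$, $\rho$ is standard, and $m=\mu(x^*)<\infty$.*

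*(d) The matrix $f'(x)$ satisfies (3.3) with a fixed $\chi$ for $x$ near $x^*$, the columns of $f'(x^*)$ indexed by $\mathcal F$ (if any) are linearly independent, $\rho$ is standard, and $m=1$.*

*(e) We have $f(x)=Ax+q$ with a $P_0$-matrix $A$, $\mathcal F=\emptyset$, $\rho$ is standard, and $m=\nu(A)$.*

*Then there are a neighborhood $U$ of $x^*$ and positive constants $c$, $C$, $\bar\lambda$ such that*

$$
\|r_\lambda'(x)^{-1}\|\le C\,\tau(c/\lambda)^{-m},\qquad x\in U,\quad0<\lambda\le\bar\lambda. \tag{4.1}
$$

**Proof.** Choose a closed ball $U$ about $x^*$ and $c_0>0$ such that $z_i(x)$ is at distance at least $c_0$ from $l_i$ and $u_i$ for $x\in U$ and $i\notin\mathcal B$. All estimates below are for small $\lambda$ and are uniform on $U$.

In cases (b) through (e), Lemma 2.2(ii) provides $c>0$ and $\gamma\in(0,1]$ such that the entries $d_i$ in (2.3) satisfy

$$
\delta\le d_i\le1-\delta\quad(i\notin\mathcal F),\qquad\delta=\gamma\tau(c/\lambda).
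$$

Case (e) now follows from Theorem 3.3. In case (d), the quadratic form on the left of (3.4) is positive definite for $A=f'(x^*)$. Hence (3.4) holds for $A=f'(x)$, with a fixed $\beta$, near $x^*$, and Theorem 3.5 applies.

For the other cases it suffices to bound $|\det r_\lambda'(x)|$ from below, because $\operatorname{adj}r_\lambda'(x)$ is bounded. Set $\omega=\tau(c_0/\lambda)$. Lemma 2.2(i) gives $1-d_i\le\omega$ on $\mathcal I$ and $d_i\le\omega$ on $\mathcal E$, so

$$
w_{\mathcal K}\le\omega^{\ell(\mathcal K)}. \tag{4.2}
$$

Once $\omega<\frac12$, the set $\mathcal J=\{i:d_i\ge\frac12\}$ has level zero, and $w_{\mathcal J}\ge2^{-n}$. Let $2a$ be the smallest nonzero value of $|a_{\mathcal K}(x^*)|$. Given $\eta\in(0,a]$, shrink $U$ so that $|a_{\mathcal K}(x)-a_{\mathcal K}(x^*)|\le\eta$ on $U$ for all $\mathcal K$. The constants chosen so far remain valid.

In case (a), let $\sigma$ be the common sign of the minors of level zero. Then (3.1) and (4.2) give $\sigma\det r_\lambda'(x)\ge2^{-n}a-O(\omega)$, and $\omega\to0$.

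In cases (b) and (c), there is $\mathcal L\supset\mathcal F$ with $|\mathcal J\triangle\mathcal L|\le m$ and $a_{\mathcal L}(x^*)\ne0$. The set $\mathcal J\triangle\mathcal L$ contains no free index, so (3.2) gives $w_{\mathcal L}\ge2^{-n}\delta^m$. In case (c) all terms in the expansion of the determinant are nonnegative, and thus $\det r_\lambda'(x)\ge2^{-n}a\delta^m$.

In case (b), the heavy tail gives $\omega\le\Gamma\delta$, with $\Gamma$ independent of $\lambda$ and $\eta$. Since $\ell(\mathcal L)\le m$, weak regularity implies that $\sigma a_{\mathcal L}(x)\ge a$. Consider the other terms of $\sigma\det r_\lambda'(x)$. Sets that do not contain $\mathcal F$ have weight zero. Among the remaining sets, terms of level less than $m$ are nonnegative, terms of level $m$ are at least $-\eta\omega^m$, and terms of higher level are $O(\omega^{m+1})$. Therefore

$$
\sigma\det r_\lambda'(x)\ge\left(2^{-n}a-2^n\eta\Gamma^m\right)\delta^m-O(\delta^{m+1}).
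$$

We obtain (4.1) by choosing first $\eta$ and then $\bar\lambda$ sufficiently small. ∎

We can now prove the convergence theorem. Case (a) with the test (1.2) is Theorem 4.7 of [13].

**Theorem 4.3** *Let $f$ be continuously differentiable, and let each $x_k$ satisfy (1.2) or (1.4). Let $x^*$ be a limit point of $\{x_k\}$ at which one of the assumptions (a)–(e) of Theorem 4.2 holds. If (1.3) holds with the corresponding $m$, then $x^*$ solves (1.1).*

*Moreover, there are $c,C>0$ such that, if $k$ is large, $x_k$ is near $x^*$, and (1.2) holds, then*

$$
\|r(x_k)\|\le\kappa\sqrt n\,\lambda_k+C\,\frac{\varepsilon_k}{\tau(c/\lambda_k)^m}. \tag{4.3}
$$

**Proof.** Since $\nabla\theta_\lambda=(r_\lambda')^Tr_\lambda$, Theorem 4.2 shows that

$$
\|r_\lambda(x)\|\le C\,\tau(c/\lambda)^{-m}\|\nabla\theta_\lambda(x)\|,\qquad x\in U,\quad\lambda\le\bar\lambda. \tag{4.4}
$$

Together with (2.2), this proves (4.3).

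Pass to a subsequence that converges to $x^*$ and on which the same test always holds. If the test is (1.2), then (4.3) and (1.3) give $r(x^*)=0$.

If the test is (1.4), choose $\Delta_0\in(0,\Delta]$ so that the closed ball of radius $\Delta_0$ about $x_k$ lies in $U$ for large $k$. Let $y_k$ minimize

$$
\theta_{\lambda_k}(x)+2\varepsilon_k\|x-x_k\|^2/\Delta_0^2
$$

over this ball. By (1.4), the values on the boundary exceed the value at the center. Thus $y_k$ is interior, and $\|\nabla\theta_{\lambda_k}(y_k)\|\le4\varepsilon_k/\Delta_0$. Now (4.4) and (1.3) give $\theta_{\lambda_k}(y_k)\to0$, and (1.4) gives $\theta_{\lambda_k}(x_k)\to0$. By (2.2), $r(x^*)=0$. ∎

The test (1.4) makes sense without derivatives, and so does the $P_0$ property. A mapping is a $P_0$-function if for all $x\ne y$ there is an index with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. A continuously differentiable mapping on $\mathbb R^n$ has this property exactly when all its Jacobians are $P_0$-matrices (Moré and Rheinboldt [17]). The exponent $n$ remains valid without differentiability.

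**Theorem 4.4** *Let $f$ be a locally Lipschitz $P_0$-function, let $\mathcal F=\emptyset$, and let $\rho$ be standard. If $\{x_k\}$ satisfies (1.4), and (1.3) holds with $m=n$, then every limit point of $\{x_k\}$ solves (1.1).*

**Proof.** We may assume that $x_k\to x^*$. Let $V$ be a compact cube containing all the balls in (1.4), and let $\Lambda$ be a Lipschitz constant of $f$ on $V$ in the $\ell_\infty$ norm. For $x,y\in V$ and small $\lambda$, the mean value theorem for $p_{\lambda,i}$ and Lemma 2.2(ii) give

$$
[r_\lambda(x)-r_\lambda(y)]_i=(1-d_i)(x_i-y_i)+d_i(f_i(x)-f_i(y)),
$$

where $0\le d_i\le1-\delta$ and $\delta=\gamma\tau(c/\lambda)$.

Number the coordinates so that $s_j=|x_j-y_j|$ is nonincreasing, and set $s_{n+1}=0$. We claim that

$$
\delta s_j\le\|r_\lambda(x)-r_\lambda(y)\|+\Lambda s_{j+1},\qquad1\le j\le n.
$$

Assume that $s_j>0$, and let $y'\in V$ agree with $y$ in the first $j$ coordinates and with $x$ in the others. There is $i\le j$ with $(x_i-y_i)(f_i(x)-f_i(y'))\ge0$. Since $|f_i(y')-f_i(y)|\le\Lambda s_{j+1}$, component $i$ of the identity above proves the claim. Backward induction on $j$ yields

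$$
\|x-y\|\le C\delta^{-n}\|r_\lambda(x)-r_\lambda(y)\|.
$$

In particular, $r_\lambda$ is injective on $V$. By invariance of domain, the image under $r_{\lambda_k}$ of the ball in (1.4) contains the ball about $r_{\lambda_k}(x_k)$ of radius $\varrho_k=\Delta\gamma^n\tau(c/\lambda_k)^n/C$. Let $t_k=\|r_{\lambda_k}(x_k)\|$. Applying (1.4) at a preimage of the point of least norm in the latter ball, we get $\varepsilon_k\ge\frac12t_k\min\{t_k,\varrho_k\}$. Hence

$$
t_k\le\max\{\sqrt{2\varepsilon_k},\,2\varepsilon_k/\varrho_k\}\to0,
$$

and (2.2) gives $r(x^*)=0$. ∎

## 5 Sharpness

We now show that a principal submatrix of nullity one produces a valley of $\theta_\lambda$ on which the residual stays away from zero. The slope along the valley is governed by $\det r_\lambda'$, and hence by the defect. The change of variables in the proof is a Lyapunov–Schmidt reduction.

**Lemma 5.1** *Let $\rho$ be any density, let $A_{\mathcal K}$ have nullity one, and set $m=\operatorname{def}(\mathcal K)$. Given $c,\eta,\Delta>0$, there are $q,x^*\in\mathbb R^n$ and $c_1>0$ with the following property. For $f(x)=Ax+q$, $l\equiv0$, and any upper bounds $u_i\in[2c_1,+\infty]$, the point $x^*$ does not solve (1.1), but there are points $x_\lambda\to x^*$ such that, for small $\lambda$,*

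$$
\|\nabla\theta_\lambda(x_\lambda)\|\le\eta\,\tau(c/\lambda)^m,\qquad
\theta_\lambda(x_\lambda)\le\min_{\|x-x_\lambda\|\le\Delta}\theta_\lambda(x)+\eta\,\tau(c/\lambda)^m.
$$

**Proof.** We first construct the problem. The matrix $M^{\mathcal K}$ has rank $n-1$. Let $v$ and $g$ be unit right and left null vectors, and let the columns of $Q$ be an orthonormal basis of its range. Then $(Q\ \ g)$ is orthogonal, and

$$
H=\begin{pmatrix}Q^TM^{\mathcal K}\\ v^T\end{pmatrix}
$$

is nonsingular. If $n=1$, then $Q$ and the variable $y$ below are absent. Set

$$
b=(\Delta+1)\|H\|,\qquad R=2b\|H^{-1}\|,\qquad c_1=c+R\|I-A\|.
$$

Note that $b\ge1$ and $R\ge2(\Delta+1)$. Let $z_i^*=c_1$ for $i\in\mathcal K$ and $z_i^*=-c_1$ otherwise. For a number $\xi>0$ to be chosen, define

$$
x^*=\max(0,z^*)+\xi g,\qquad q=x^*-z^*-Ax^*.
$$

Then $z(x^*)=z^*$. On the closed ball $V$ of radius $R$ about $x^*$, each $z_i(x)$ is at distance at least $c$ from the bounds, and lies between them exactly when $i\in\mathcal K$. Hence

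$$
r(x)=\xi g+M^{\mathcal K}(x-x^*),\qquad x\in V.
$$

In particular, $r(x^*)\ne0$.

By (2.2) and Lemma 2.2(i), $r_\lambda\to r$ and $r_\lambda'\to M^{\mathcal K}$ uniformly on $V$. The same lemma gives $w_{\mathcal L}\le\tau(c/\lambda)^{|\mathcal K\triangle\mathcal L|}$. Since $\det A_{\mathcal L}=0$ when $|\mathcal K\triangle\mathcal L|<m$, (3.1) shows that

$$
|\det r_\lambda'(x)|\le\tau(c/\lambda)^m\sum_{\mathcal L}|\det A_{\mathcal L}|,\qquad x\in V. \tag{5.1}
$$

Next we change variables. The mapping

$$
\Phi_\lambda(x)=\left(Q^Tr_\lambda(x),\ v^T(x-x^*)\right)
$$

converges to $H(x-x^*)$ in $C^1(V)$. Let $Z=\{(y,t):\|y\|\le b,\ |t|\le b\}$. For $\zeta\in Z$ we have $\|H^{-1}\zeta\|\le R/\sqrt2$. Thus, for small $\lambda$ and all $\zeta\in Z$, the mapping $x\mapsto x-H^{-1}(\Phi_\lambda(x)-\zeta)$ is a contraction of $V$ into its interior. It follows that $\Phi_\lambda(x)=\zeta$ has a unique solution $\Psi_\lambda(\zeta)$ in $V$. The mapping $\Psi_\lambda$ is continuously differentiable by the inverse function theorem, and $\Psi_\lambda(\zeta)\to x^*+H^{-1}\zeta$ uniformly on $Z$.

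Put $h_\lambda=g^T(r_\lambda\circ\Psi_\lambda)$. Then $h_\lambda\to\xi$ uniformly on $Z$, and

$$
(Q\ \ g)^Tr_\lambda(\Psi_\lambda(y,t))=(y,\,h_\lambda(y,t)).
$$

Taking Jacobian determinants and using (5.1), we find that, for small $\lambda$,

$$
|\partial_th_\lambda|=\frac{|\det r_\lambda'|}{|\det\Phi_\lambda'|}\le C_1\tau(c/\lambda)^m,\qquad
C_1=\frac{2\sum_{\mathcal L}|\det A_{\mathcal L}|}{|\det H|}.
$$

Neither $C_1$ nor $b$ depends on $\xi$, so we may choose $\xi=\eta/(2bC_1)$. In the new variables the merit function is $\vartheta_\lambda(y,t)=\frac12\|y\|^2+\frac12h_\lambda(y,t)^2$. Since $|h_\lambda|\le2\xi$ for small $\lambda$,

$$
|\partial_t\vartheta_\lambda|\le(\eta/b)\,\tau(c/\lambda)^m\qquad\text{on }Z. \tag{5.2}
$$

Finally, let $y_\lambda$ minimize $\vartheta_\lambda(y,0)$ over $\|y\|\le b$, and set $x_\lambda=\Psi_\lambda(y_\lambda,0)$. The functions $\vartheta_\lambda(\cdot,0)$ converge uniformly to $\frac12\|y\|^2+\frac12\xi^2$, so $y_\lambda\to0$ and $x_\lambda\to x^*$. For small $\lambda$ the minimizer is interior, and the chain rule gives

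$$
\nabla\theta_\lambda(x_\lambda)=\partial_t\vartheta_\lambda(y_\lambda,0)\,v.
$$

The first inequality of the lemma follows from (5.2). Also, for small $\lambda$, every $x$ with $\|x-x_\lambda\|\le\Delta$ lies in $V$ and has $(y,t)=\Phi_\lambda(x)\in Z$. By (5.2),

$$
\theta_\lambda(x)=\vartheta_\lambda(y,t)\ge\vartheta_\lambda(y,0)-\eta\,\tau(c/\lambda)^m\ge\theta_\lambda(x_\lambda)-\eta\,\tau(c/\lambda)^m.
$$

∎

We say that $\{(\lambda_k,\varepsilon_k)\}$ is *safe* for a problem (1.1) if every limit point of every sequence satisfying (1.2) is a solution.

**Theorem 5.2** *Let $\rho$ be standard, and let $A$ be a $P_0$-matrix. The following are equivalent.*

*(i) Condition (1.3) holds with $m=\nu(A)$.*

*(ii) The sequence $\{(\lambda_k,\varepsilon_k)\}$ is safe for $f(x)=Ax+q$, for all $q$ and all bounds with $\mathcal F=\emptyset$.*

*(iii) It is safe for all $q$ and all finite bounds.*

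*(iv) It is safe for all $q$ when $l\equiv0$ and $u\equiv+\infty$.*

*The equivalence remains true if safety is defined with (1.4) in place of (1.2), or with both tests imposed.*

**Proof.** Case (e) of Theorem 4.3 shows that (i) implies (ii), and (ii) contains (iii) and (iv).

If (i) fails, there are $c,\eta>0$ such that $\varepsilon_k\ge\eta\,\tau(c/\lambda_k)^{\nu(A)}$ along a subsequence. Since $\varepsilon_k\to0$, we have $\nu(A)\ge1$. The maximum in Definition 3.2 is therefore attained at a set $\mathcal K$ for which $A_{\mathcal K}$ has nullity exactly one.

Apply Lemma 5.1, with finite upper bounds for (iii) and infinite ones for (iv). For large $k$ in the subsequence, $x_k=x_{\lambda_k}$ satisfies both (1.2) and (1.4). For the remaining $k$, take any point that satisfies both tests. Such a point exists by Ekeland's principle [10]: a differentiable function that is bounded below has a minimizing sequence along which its gradient tends to zero. The resulting sequence has the limit point $x^*$, which is not a solution. ∎

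The counterexamples are not caused by a lack of solutions, since problems with finite bounds are solvable by Brouwer's theorem. The thresholds for the nonlinear classes follow at once.

**Theorem 5.3** *Let $\rho$ be standard, and consider problems in $n$ variables with $\mathcal F=\emptyset$ and $f$ continuously differentiable. The sequence $\{(\lambda_k,\varepsilon_k)\}$ is safe for all monotone problems if and only if (1.3) holds with $m=1$. It is safe for all problems with a $P_0$-function if and only if (1.3) holds with $m=n$. The same is true with the test (1.4), or with both tests.*

**Proof.** Sufficiency follows from cases (d) and (c) of Theorem 4.3. In case (c) we use $\mu(x^*)\le n$ and $\tau\le1$. For necessity, apply Theorem 5.2 to the zero matrix, which has index $1$, and to the nilpotent Jordan block of order $n$, which has index $n$. ∎

It remains to ask whether a smaller tolerance in (1.2) could handle all constant terms and bounds for some mapping outside the $P_0$ class. The answer is no. We use the mountain pass theorem, following its use for $P_0$ problems by Facchinei and Kanzow [11]. The form we need is this [1]: if $\theta$ is continuously differentiable and coercive, $\theta\ge\beta$ on a sphere, and $\theta<\beta$ at one point inside and one point outside the sphere, then the infimum of $\max\theta$ over paths joining these points is a critical value.

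**Theorem 5.4** *Let $\rho$ be any density, and let $f$ be continuously differentiable but not a $P_0$-function. There are finite bounds and a vector $q$ such that, for the mapping $f+q$ and all small $\lambda$, the function $\theta_\lambda$ has a stationary point $x_\lambda$, the family $\{x_\lambda\}$ is bounded, and none of its limit points as $\lambda\to0$ is a solution.*

**Proof.** Choose $\bar x$ and $\mathcal K$ with $a_{\mathcal K}(\bar x)<0$. Set $u_i=\bar x_i+1$ for all $i$. For $i\in\mathcal K$ set $l_i=\bar x_i-1$ and $q_i=-f_i(\bar x)$. For $i\notin\mathcal K$ set $l_i=\bar x_i$ and $q_i=1-f_i(\bar x)$.

Then $r(\bar x)=0$, and $r$ is continuously differentiable near $\bar x$ with $\det r'(\bar x)=a_{\mathcal K}(\bar x)$. Thus $\bar x$ is an isolated zero of local degree $-1$. Since $r(x)-x$ is bounded, $r$ has degree $1$ on large balls, and so it has another zero $\hat x$.

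Choose a sphere about $\bar x$, with $\hat x$ outside, on which $\frac12\|r\|^2\ge2\beta>0$. By (2.2), for small $\lambda$ we have $\theta_\lambda\ge\beta$ on the sphere and $\theta_\lambda<\beta$ at $\bar x$ and $\hat x$. Moreover, $r_\lambda(x)-x$ is bounded uniformly in $x$ and $\lambda$, so $\theta_\lambda$ is coercive, uniformly in $\lambda$. The mountain pass theorem gives a stationary point $x_\lambda$ with

$$
\beta\le\theta_\lambda(x_\lambda)\le\max_{0\le t\le1}\theta_\lambda(\bar x+t(\hat x-\bar x)).
$$

The upper bound shows that $\{x_\lambda\}$ is bounded. The lower bound and (2.2) show that $\frac12\|r\|^2\ge\beta$ at every limit point. ∎

## 6 Concluding Remarks

The choice of density does not affect the theorem of Gabriel and Moré, but it matters greatly at singular points. For $m\ge1$, condition (1.3) takes the following forms.

| Density | Condition (1.3) |
|---|---|
| proportional to $(1+\lvert s\rvert)^{-1-\beta}$, with $\beta>1$ | $\varepsilon_k=o(\lambda_k^{\beta m})$ |
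| CHKS | $\varepsilon_k=o(\lambda_k^{2m})$ |
| logistic | $\lambda_k\log(1/\varepsilon_k)\to\infty$ |
| normal | $\lambda_k^2\log(1/\varepsilon_k)\to\infty$ |

Since $\kappa<\infty$ implies $t\tau(t)\to0$, the familiar choice of $\varepsilon_k$ proportional to $\lambda_k$ (see [4]) is unsafe for some monotone linear problem, whatever standard density is used. If $\rho$ has compact support, no tolerance is safe for all such problems, because the points $x_\lambda$ of Lemma 5.1 are then exact local minimizers for small $\lambda$.

Our sharpness results concern a fixed matrix with all constant terms, or an entire class of mappings. We do not claim that $\mu(x^*)$ is the smallest possible exponent for each individual nonlinear problem. Also, as in [13], the convergence theorems describe limit points and do not assert that they exist. When the bounds are finite, limit points exist whenever $\{\theta_{\lambda_k}(x_k)\}$ is bounded.
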